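\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathbf{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mean-field approximation, common information, and the price of the alphabet: sharp bounds for Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Koehler and Risteski bounded the error of the mean-field approximation to the free energy of an Ising model by $O((n\|J\|_F)^{2/3})$, and Augeri improved this to $O(\sqrt n\|J\|_F)$. We prove a bound that depends on neither the number of vertices nor the alphabet. For arbitrary pairwise potentials with sup norms $J_{ij}$, the error is at most $\sum_{i<j}J_{ij}^2\log(1+72/J_{ij})$. The leading constant $1$ is optimal.

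We also determine the worst-case error for Markov random fields of each fixed order $k$, simultaneously in the number of vertices $n$, the alphabet size $q$, and a normalized squared Frobenius norm $K\ge(k-1)^3$. It is
\[
\Theta_k\Big(K\log\Big(1+\frac{n\min\{\log q,\sqrt K\}}{K}\Big)\Big),
\]
and for $k=2$ we obtain exact asymptotics. In particular, over unrestricted alphabets the condition that guarantees error $o(n)$ is exactly $K=o(n/\log n)$. Finally, we give a bound in terms of codegrees, which applies to sparse hypergraphs beyond the reach of the Frobenius norm. The proofs use a form of correlation rounding that conditions on an optimally chosen auxiliary variable.
\end{abstract}

\section{Introduction}

A \emph{Markov random field} (MRF) on $n$ vertices, over an alphabet $\Sigma$ of size $q\ge2$, is a distribution on $\Sigma^n$ given by
\[
P[X=x]=\frac1Z e^{f(x)+h(x)},\qquad f(x)=\sum_{E\subseteq[n],\,|E|\ge2}f_E(x_E),\qquad h(x)=\sum_{i=1}^n h_i(x_i).
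\]
It is a \emph{$k$-MRF} if only sets of size $k$ occur in $f$, and it is \emph{pairwise} if $k=2$. The basic example is the Ising model, where $\Sigma=\{\pm1\}$ and $f_{ij}$ is a multiple of $x_ix_j$.

By the Gibbs variational principle, the \emph{free energy} $\F:=\log Z$ is the maximum of $\E_\mu[f+h]+H(\mu)$ over all distributions $\mu$, attained at $\mu=P$. The \emph{mean-field approximation} $\F^*$ is the maximum over product distributions. We study the error
\[
\Delta:=\F-\F^*=\min_{\nu\text{ product}}\KL(\nu\|P).
\]
A point mass at a maximizer of $f+h$ shows that $0\le\Delta\le n\log q$. Write $J_E:=\|f_E\|_\infty$, and for a $k$-MRF set
\[
N:=\binom{n-1}{k-2},\qquad K:=N\sum_EJ_E^2,\qquad L:=n\min\{\log q,\sqrt K\}.
\]
We call $K$ the \emph{weight} of the model. For an Ising model it is $\frac12\|J\|_F^2$. Throughout, we assume $K>0$ and omit terms with $J_E=0$ from our bounds.

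Jain, Koehler and Risteski \cite{JKR} proved that $\Delta\le3(n\|J\|_F)^{2/3}$ for Ising models, and more generally that
\begin{equation}\label{eq:jkr}
\Delta=O_k\big(K^{1/3}(n\log q)^{2/3}\big)
\end{equation}
for $k$-MRFs. For fixed $q$ this has the right order when $K$ is proportional to $n$. It leaves open the size of the error elsewhere, and whether the alphabet should appear at all. We answer both questions with the following results.

\begin{enumerate}
\item \textbf{A bound free of the dimension and the alphabet.} The error can be charged to individual edges, with a charge that depends only on the strength of the edge.

\begin{theorem}\label{thm:main}
Every pairwise MRF satisfies
\[
\F-\F^*\le\sum_{i<j}J_{ij}^2\log\Big(1+\frac{72}{J_{ij}}\Big)
\qquad\text{and}\qquad
\F-\F^*\le K\log\Big(1+\frac{54L}{K}\Big).
\]
\end{theorem}

For example, if $J_{ij}\le\beta/n$ then the error is at most $\frac{\beta^2}{2}\log(1+72n/\beta)$, whatever the potentials, fields and alphabet. For the same models \eqref{eq:jkr} gives $O((\beta n\log q)^{2/3})$. The proof is in Section~\ref{s:main}.

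\item \textbf{The exact worst-case error.} Let $\Delta_k(n,q,K)$ be the supremum of the error over $k$-MRFs with $n$ vertices, alphabet size $q$ and weight at most $K$.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ such that $\Delta_2(n,q,K)\ge cK\log(1+L/K)$ for all $n,q\ge2$ and $K\ge1$. Along any sequence of parameters with $K\to\infty$ and $L/K\to\infty$,
\[
\Delta_2(n,q,K)=(1+o(1))\,K\log(L/K).
\]
Neither bound in Theorem~\ref{thm:main} can be multiplied by a constant smaller than $1$.
\end{theorem}

So the alphabet does matter, but it enters through $\log\log q$, and its effect saturates at $\log q=\sqrt K$. The examples are constructed in Section~\ref{s:tight}.

\item \textbf{Sharp bounds at every order.} The same formula governs $k$-MRFs.

\begin{theorem}\label{thm:k}
Every $k$-MRF satisfies
\[
\F-\F^*\le2N\sum_EJ_E^2\log\Big(1+\frac e{NJ_E}\Big)
\qquad\text{and}\qquad
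\F-\F^*\le2K\log\Big(1+\frac{3L}K\Big).
\]
Conversely, $\Delta_k(n,q,K)\ge c(k-1)^{-3}K\log(1+L/K)$ whenever $n\ge k$ and $K\ge(k-1)^3$.
\end{theorem}

This identifies, for every growth rate of $q$, the regime in which the error is guaranteed to be $o(n)$. For unrestricted alphabets it is $K=o(n/\log n)$, whereas \eqref{eq:jkr} requires $K=o(n/\log^2q)$. See Section~\ref{s:k}.

\item \textbf{Sparse hypergraphs.} For $k\ge3$, the approximation can be accurate even when $K$ is large, provided that no heavy load falls on pairs of vertices.

\begin{theorem}\label{thm:sparse}
Consider an MRF whose interactions have order at most $k$, where $k\ge3$, and let $D:=\sum_{i<j}\big(\sum_{E\ni i,j}J_E\big)^2$. Then, with an absolute implied constant,
\[
\F-\F^*=O\Big(D^{\frac1{k-1}}(n\log q)^{\frac{k-2}{k-1}}\Big).
\]
\end{theorem}

Thus $D=o(n)$ suffices for fixed $k$ and $q$. Cauchy--Schwarz gives $D\le\binom k2K$ for a $k$-MRF, and $D$ may be far smaller. For instance, take $J_E=1/d$ on a $d$-regular $k$-uniform hypergraph in which any two edges share at most one vertex. Then $K=\Omega(n)$, but the error is $O_q(nd^{-1/(k-1)})$. A more precise statement is proved in Section~\ref{s:sparse}.
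\end{enumerate}

\section{Background and related work}

\subsection{The mean-field approximation}

Basak and Mukherjee \cite{BM} showed that $\|J\|_F^2=o(n)$ implies $\Delta=o(n)$ for Ising and Potts models, using the nonlinear large deviations theory of Chatterjee and Dembo \cite{CD}. Jain, Koehler and Mossel \cite{JKM} obtained \eqref{eq:jkr} for binary models up to a logarithmic factor, which \cite{JKR} removed. The best general bound in terms of $\|J\|_F$ that we know in the literature is due to Augeri, who deduces it from an estimate involving the Rademacher width of the gradients of $f$.

\begin{theorem}[\cite{Aug}]
Every Ising model satisfies $\F-\F^*=O(\sqrt n\|J\|_F)$.
\end{theorem}

In units of $K$, and with $x=n/K$, the Ising bounds of \cite{JKR}, of \cite{Aug} and of Theorem~\ref{thm:main} have orders $x^{2/3}$, $x^{1/2}$ and $\log(1+x)$. The first open problem of \cite{JKR} asks for which $\alpha\in[0,1]$ the error is always $O(n^{1-\alpha}\|J\|_F^{2\alpha})$. The case $q=2$ of our results shows that this holds exactly when $\alpha<1$.

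Eldan \cite{Eld} used stochastic localization to prove the bound $O(\frac{p+1}p(n\|J\|_{S_p})^{p/(p+1)})$ in terms of Schatten norms, along with a bound in terms of the rank. His results cover interactions that are multiples of $\langle x_i,x_j\rangle$ for bounded vector spins, with no dependence on the spin dimension. They can be better than ours for matrices with a few very large eigenvalues. General bounded potentials need not have such an inner product representation with bounded vectors. Errors quadratic in the Frobenius norm were obtained under structural assumptions by Deb and Mukherjee \cite{DM}, for ferromagnets on nearly regular graphs, and by Lacker, Mukherjee and Yeung \cite{LMY}, for strongly log-concave measures.

\subsection{Correlation rounding and common information}

Correlation rounding \cite{BRS,RT,MR} weakens the dependence between typical coordinates by conditioning on a few others. The idea of applying it to the Gibbs measure, and then passing to the product of the conditional marginals, is from \cite{JKR}. We keep this outline, but condition on an auxiliary variable $W$ that minimizes the remaining total correlation plus a multiple of $I(X;W)$.

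That optimization is the Lagrangian form of a relaxation of Wyner's common information \cite{Wyn,SG}. Its minimizers satisfy approximate subadditivity of entropy, an inequality studied in \cite{CC} and, under the name entropic independence, in \cite{AJKPV}. Austin \cite{Aus1,Aus2} previously decomposed measures by driving down multivariate correlation. Arnese and Lacker \cite[Theorem 2.2]{AL} proved an inequality of the same shape as our Lemma~\ref{lem:ktuples} for smooth strongly log-concave measures, by a different method.

Our argument has two steps. We first show that, given the optimal $W$, the correlations within small sets are controlled by the \emph{remaining} total correlation. The Gibbs principle then bounds that total correlation in terms of $I(X;W)$. The result is a differential inequality in the Lagrange multiplier, and integrating it produces the logarithm.

\section{Technical tools}

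\subsection{Total correlation}

All random variables take finitely many values, and logarithms are natural. Let $X=(X_1,\dots,X_n)$ and $W$ be jointly distributed. We write $\mu_w$ for the law of $X$ given $W=w$, and $\nu_w$ for the product of the marginals of $\mu_w$. For $E\subseteq[n]$ define
\[
C(X_E|W):=\sum_{i\in E}H(X_i|W)-H(X_E|W),\qquad
\tau_E:=\E_W\big\|\mu_W|_E-\nu_W|_E\big\|_1 .
\]
The first quantity is the conditional \emph{total correlation}. Clearly $\tau_E\le2$. Pinsker's inequality $\|\mu-\nu\|_1^2\le2\KL(\mu\|\nu)$ gives $\tau_E^2\le2C(X_E|W)$. By the chain rule,
\begin{equation}\label{eq:chain}
C(X|W)=\sum_{i=1}^nt_i,\qquad\text{where } t_i:=I(X_i;X_{<i}|W).
\end{equation}

We use a resampling device familiar from martingale decoupling. Given $(X,W)$, draw $Y_i$ with fresh randomness from the conditional law of $X_i$ given $(X_{<i},W)$. Then
\begin{equation}\label{eq:resample}
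(W,X_{<i},Y_i)\overset{d}{=}(W,X_{<i},X_i)\qquad\text{and}\qquad I(X;Y_i|W)=t_i .
\end{equation}

\subsection{Optimal conditioning}

Let $U$ be a random subset of $[n]$, independent of everything else, with $\Pr[i\in U]=p>0$ for every $i$. Define
\[
C_U(X|W):=\frac1p\,\E_UH(X_U|W)-H(X|W),
\]
where the entropy is computed for each fixed value of $U$ and then averaged. For every fixed set $u$ we have $\sum_{i\in u}H(X_i|X_{<i},W)\le H(X_u|W)\le\sum_{i\in u}H(X_i|W)$. Averaging gives
\begin{equation}\label{eq:shearer}
0\le C_U(X|W)\le C(X|W)\le n\log q .
\end{equation}

\begin{definition}
Let $\eta\ge1$. A variable $W$ is \emph{$(U,\eta)$-optimal} if it minimizes
\[
C_U(X|W)+(\eta-1)I(X;W)
\]
among all finite-valued random variables coupled with $X$.
\end{definition}

\begin{lemma}\label{lem:opt}
A $(U,\eta)$-optimal variable exists. If $W$ is $(U,\eta)$-optimal, then every $Y$ coupled with $(X,W)$ satisfies
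\[
\frac1p\,\E_UI(X_U;Y|W)\le\eta\,I(X;Y|W).
\]
\end{lemma}

\begin{proof}
The objective equals $(\eta-1)H(X)+\E\,\Phi(\mu_W)$, where $\Phi(\rho):=p^{-1}\E_UH(\rho|_U)-\eta H(\rho)$ is continuous on the simplex of distributions on $\Sigma^n$. Choosing $W$ amounts to writing the law of $X$ as a finite mixture. The convex hull of the graph of $\Phi$ is compact, so it has a lowest point above the law of $X$. This point gives a minimizer.

Replacing $W$ by $(W,Y)$ changes $C_U$ by $I(X;Y|W)-p^{-1}\E_UI(X_U;Y|W)$, and it increases the mutual information with $X$ by $I(X;Y|W)$. The objective cannot decrease, which is the stated inequality.
\end{proof}

\section{Mean-field approximation via optimal conditioning: proof of Theorem~\ref{thm:main}}\label{s:main}

In this section $X\sim P$. The first two lemmas hold for every MRF. We begin with the rounding step of \cite{JKR}, except that we keep the entropy gained in passing to a product measure. Let
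\[
G(W):=\E f(X)-\E_W\E_{\nu_W}f .
\]

\begin{lemma}\label{lem:round}
For every $W$, we have $\Delta+C(X|W)\le I(X;W)+G(W)$ and $G(W)\le\sum_EJ_E\tau_E$.
\end{lemma}

\begin{proof}
The Gibbs principle and the definition of $\F^*$ give
\begin{align*}
\F&=\E[f(X)+h(X)]+I(X;W)+\sum_iH(X_i|W)-C(X|W),\\
\F^*&\ge\E_W\E_{\nu_W}[f+h]+\sum_iH(X_i|W).
\end{align*}
Subtract the second line from the first. The terms involving $h$ cancel, because $\mu_w$ and $\nu_w$ have the same marginals. The bound on $G(W)$ is H\"older's inequality for each $f_E$.
\end{proof}

The next lemma converts a correlation estimate for optimal variables into a mean-field bound.

\begin{lemma}\label{lem:integrate}
Fix $U$ and a continuous function $A:[1,\infty)\to(0,\infty)$. Suppose that for every $\eta>1$, every $(U,\eta)$-optimal $W$ satisfies $\sum_E\tau_E^2\le A(\eta)\,C(X|W)$. Then for every $\Lambda\in[1,\infty]$,
\[
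\Delta\le\sum_E\int_1^\Lambda\frac{\min\{A(\eta)J_E^2,\,4J_E\}}{(1+\eta)^2}\,d\eta+\frac{3n\log q}{1+\Lambda}.
\]
\end{lemma}

\begin{proof}
Put $R(\eta):=\sum_E\min\{A(\eta)J_E^2,4J_E\}$, and let $W$ be $(U,\eta)$-optimal. The quantity $2J_E\tau_E$ is at most $A(\eta)J_E^2+\tau_E^2/A(\eta)$, and it is also at most $4J_E$. Therefore $2G(W)\le R(\eta)+C(X|W)$. Lemma~\ref{lem:round} and \eqref{eq:shearer} now give
\begin{equation}\label{eq:self}
2\Delta+C_U(X|W)\le2I(X;W)+R(\eta).
\end{equation}

Let $\psi(\eta):=\min_W[C_U(X|W)+(\eta-1)I(X;W)]$. By \eqref{eq:shearer}, and by taking $W$ constant, $0\le\psi\le n\log q$. The function $\psi$ is a minimum of affine functions with slopes in $[0,n\log q]$, so it is Lipschitz. Suppose it is differentiable at $\eta>1$. The affine function belonging to an optimal $W$ touches $\psi$ from above at $\eta$, so
\[
I(X;W)=\psi'(\eta),\qquad C_U(X|W)=\psi(\eta)-(\eta-1)\psi'(\eta).
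\]
Substituting in \eqref{eq:self}, we find that for almost every $\eta>1$,
\[
2\Delta-R(\eta)\le(1+\eta)\psi'(\eta)-\psi(\eta)=(1+\eta)^2\frac{d}{d\eta}\Big(\frac{\psi(\eta)}{1+\eta}\Big).
\]
Divide by $(1+\eta)^2$ and integrate from $1$ to a finite $\Lambda$. Since $\psi(1)\ge0$, this yields
\[
\Delta-\frac{2\Delta}{1+\Lambda}\le\int_1^\Lambda\frac{R(\eta)}{(1+\eta)^2}\,d\eta+\frac{\psi(\Lambda)}{1+\Lambda}.
\]
Finally $2\Delta+\psi(\Lambda)\le3n\log q$. The case $\Lambda=\infty$ follows by taking a limit.
\end{proof}

It remains to supply the correlation estimate.

\begin{lemma}\label{lem:pairs}
Let $U$ be a uniformly random singleton, and let $W$ be $(U,\eta)$-optimal. Then
\[
\sum_{i<j}\tau_{ij}^2\le(1+\sqrt\eta)^2\,C(X|W).
\]
\end{lemma}

\begin{proof}
For an ordered pair $i\ne j$, set
\[
a_{ij}:=I(X_j;Y_i|W),\qquad b_{ij}:=I(X_i;X_j|X_{<i},W).
\]
Note that $b_{ij}=0$ for $j<i$. By Lemma~\ref{lem:opt} and \eqref{eq:resample}, $\sum_{j\neq i}a_{ij}\le\eta t_i$. By the chain rule, $\sum_{i:\,i<j}b_{ij}=t_j$. Hence
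\begin{equation}\label{eq:ab}
\sum_{i\ne j}a_{ij}\le\eta\,C(X|W),\qquad\sum_{i\ne j}b_{ij}=C(X|W).
\end{equation}

Given $(X_{<i},W)$, the variable $Y_i$ has the law of $X_i$ and is independent of $X_j$. So $b_{ij}$ is the KL divergence of the law of $(W,X_{<i},X_i,X_j)$ from that of $(W,X_{<i},Y_i,X_j)$. By Pinsker's inequality, the laws of $(W,X_i,X_j)$ and $(W,Y_i,X_j)$ are within $\sqrt{2b_{ij}}$ in $\ell_1$. The latter law is in turn within $\sqrt{2a_{ij}}$ of the law obtained by sampling $W$ and then sampling from $\nu_W|_{\{i,j\}}$. Thus
\[
\tau_{ij}\le\sqrt{2a_{ij}}+\sqrt{2b_{ij}}.
\]
Minkowski's inequality over ordered pairs, together with \eqref{eq:ab}, gives
\[
\Big(2\sum_{i<j}\tau_{ij}^2\Big)^{1/2}\le(\sqrt\eta+1)\sqrt{2C(X|W)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:integrate} applies with $A(\eta)=(1+\sqrt\eta)^2$. Since $\int_1^\infty2\sqrt\eta\,(1+\eta)^{-2}d\eta=1+\pi/2$,
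\begin{equation}\label{eq:int}
\int_1^\Lambda\frac{A(\eta)}{(1+\eta)^2}\,d\eta\le\log\frac{1+\Lambda}2+1+\frac\pi2 .
\end{equation}

First take $\Lambda=\infty$ in Lemma~\ref{lem:integrate}, and consider an edge of strength $J$. If $J\le2$, split its integral at $1+\eta=4/J$. By \eqref{eq:int}, the edge contributes at most
\[
J^2\Big(\log\frac2J+1+\frac\pi2\Big)+4J\cdot\frac J4=J^2\log\frac{2e^{2+\pi/2}}J\le J^2\log\frac{72}J .
\]
If $J>2$, it contributes at most $2J\le J^2\log(1+72/J)$, because $J\log(1+72/J)$ is increasing. This proves the first bound.

Next, apply Jensen's inequality with weights $J_{ij}^2/K$, and use $\sum_{i<j}J_{ij}\le n\sqrt{K/2}$. The first bound becomes
\begin{equation}\label{eq:jensen}
\Delta\le K\log\Big(1+\frac{72}{K}\sum_{i<j}J_{ij}\Big)\le K\log\Big(1+\frac{54n\sqrt K}K\Big).
\end{equation}

Finally, let $x:=n\log q/K$. If $x\ge2/3$, take $1+\Lambda=3x$ in Lemma~\ref{lem:integrate}. Then
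\[
\Delta\le K\Big(\log\frac{3x}2+2+\frac\pi2\Big)\le K\log(54x).
\]
If $x<2/3$, then $\Delta\le Kx\le K\log(1+54x)$. Together with \eqref{eq:jensen}, this proves the second bound.
\end{proof}

\begin{remark}
The bounds that do not involve $q$ also hold for bounded measurable potentials on any product of probability spaces $(\Omega_i,\pi_i)$. Here $\F=\log\int e^fd\pi$, and $-\KL(\nu\|\pi)$ replaces the entropy. To see this, choose increasing finite partitions of each $\Omega_i$ such that every $f_E$ is measurable in the limit, and replace $f_E$ by its conditional expectation. This increases neither $J_E$ nor $\F^*$, and the free energies converge to $\F$ by martingale convergence.
\end{remark}

\section{The bounds are tight for every alphabet: proof of Theorem~\ref{thm:tight}}\label{s:tight}

A vertex with a large alphabet can hold many binary spins, and so take part in many independent Ising models. The errors of these models add. If the models rarely share an edge, their weights nearly add as well.

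\begin{lemma}\label{lem:pack}
Suppose an Ising model on $s\le n$ vertices has weight at most $\kappa$ and error $\delta$. Let $b,M$ be positive integers with $2^b\le q$ and $M\le b\lfloor n/s\rfloor$. Then some pairwise MRF with $n$ vertices and alphabet size $q$ has error $M\delta$ and weight at most $M\kappa(1+Ms^2/n^2)$.
\end{lemma}

\begin{proof}
Start with the alphabet $\{\pm1\}^b$, viewed as $b$ layers of spins. In each layer, independently order $[n]$ uniformly at random and cut out $\lfloor n/s\rfloor$ consecutive blocks of length $s$. Place a copy of the given model on each of the first $M$ blocks.

Different copies use disjoint spins, and the spins of a single copy lie at distinct vertices. If $\nu$ is a product over vertices, then replacing it by the product of its single-spin marginals preserves the energy and does not decrease the entropy. Hence both $\F$ and $\F^*$ are additive over the copies and the unused spins. The error is therefore $M\delta$.

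Let $J_e^a$ be the strength that copy $a$ places on the pair $e$. The weight is at most $\sum_{a,a'}\sum_eJ_e^aJ_e^{a'}$. The inner sum is at most $\kappa$ when $a=a'$, and it vanishes for distinct copies in the same layer. For copies in different layers, its expectation is
\[
\binom n2^{-1}\Big(\sum_eJ_e^a\Big)^2\le\kappa\binom s2\Big/\binom n2\le\frac{\kappa s^2}{n^2}.
\]
So some outcome has the required weight.

To reach alphabet size $q$, compose the potentials with a surjection $\Sigma\to\{\pm1\}^b$. Give each symbol an additional field equal to minus the logarithm of the size of its fiber. This preserves the weight and $\F$. It also preserves $\F^*$, because the best conditional law within a fiber is uniform.
\end{proof}

We use two building blocks. The first is the critical Curie--Weiss model, whose logarithmic error is well known (see \cite{JKR,Eld}).

\begin{lemma}\label{lem:cw}
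For $s\ge2$, the Ising model $f(x)=\frac1s\sum_{i<j\le s}x_ix_j$ has weight $\frac{s-1}{2s}$ and error at least $c_0\log s$, where $c_0>0$ is absolute.
\end{lemma}

\begin{proof}
A spin with mean $y$ has entropy at most $\log2-y^2/2$, and $\frac1s\sum_{i<j}y_iy_j\le\frac12\sum_iy_i^2$. So $\F^*=s\log2$, and $\Delta=\log\E e^f$ with the expectation taken under the uniform measure. This is positive by strict Jensen.

Write $f=S^2/(2s)-1/2$ with $S=\sum_ix_i$. Stirling's formula gives $\Pr[S=t]=\Omega(s^{-1/2}e^{-t^2/(2s)})$ for $|t|\le s^{3/4}$ with $t\equiv s\pmod 2$. Summing over these $t$ shows that $\Delta\ge\frac14\log s-O(1)$.
\end{proof}

The second block gives the sharp constant. It is constructed in Appendix~\ref{a:design}.

\begin{lemma}\label{lem:design}
Fix an integer $m\ge2$ and $\beta>1$. For all large $s$, some Ising model on $s$ vertices with no external field has weight at most $\beta^2m/2$ and error at least $\frac{m-1}2\log s-O_{m,\beta}(1)$.
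\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $b:=\min\{\lfloor\log_2q\rfloor,\lfloor\sqrt K\rfloor\}\ge1$ and $r:=nb/K$. Then $L/(2K)\le r\le n$. Whenever $\epsilon\le1/2$, $2\le s\le\epsilon r$ and $M\le K$, we have
\begin{equation}\label{eq:fits}
b\lfloor n/s\rfloor\ge\frac{bn}{2s}\ge K\ge M,\qquad\frac{Ms^2}{n^2}\le\frac{\epsilon^2b^2}K\le\epsilon^2 .
\end{equation}

For the first claim, apply Lemma~\ref{lem:pack} to the Curie--Weiss model. If $r\ge4$, take $s=\lfloor r/2\rfloor$ and $M=\lfloor K\rfloor$. By \eqref{eq:fits} the weight is at most $5K/8$, and the error is $\Omega(K\log(1+2r))$. If $r<4$, take $s=2$ and $M=b\lfloor n/2\rfloor$. The weight is at most $nb/8+b^2/4\le K$, and the error is $\Omega(nb)=\Omega(L)$. In both cases the error is $\Omega(K\log(1+L/K))$.

For the second claim, the upper bound follows from Theorem~\ref{thm:main}, since $K\log(1+54L/K)$ is increasing in both $K$ and $L$. For the lower bound, fix $m\ge2$, $\beta>1$ and $0<\epsilon\le1/2$, and put $\kappa=\beta^2m/2\ge1$. Apply Lemma~\ref{lem:pack} to the model of Lemma~\ref{lem:design}, with
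\[
s=\lfloor\epsilon r\rfloor,\qquad M=\Big\lfloor\frac K{\kappa(1+\epsilon^2)}\Big\rfloor .
\]
Both tend to infinity. By \eqref{eq:fits} the weight is at most $K$, and the error is at least
\[
(1-o(1))\,\frac{m-1}{\beta^2m(1+\epsilon^2)}\,K\log(L/K).
\]
The fraction can be made arbitrarily close to $1$.

This also shows that the leading constant in the second bound of Theorem~\ref{thm:main} is optimal. For the first bound, \eqref{eq:jensen} shows that its value on the model of Lemma~\ref{lem:design} is at most $\frac{\beta^2m}2\log s+O_{m,\beta}(1)$. Compare this with the error, taking $m$ large and $\beta$ close to $1$.
\end{proof}

\section{Mean-field approximation for $k$-MRFs: proof of Theorem~\ref{thm:k}}\label{s:k}

To pass to higher order, we only need to change the random set $U$. The next lemma holds for any random vector $X$.

\begin{lemma}\label{lem:ktuples}
Let $U$ be a uniformly random subset of size $k-1$, and let $W$ be $(U,\eta)$-optimal. Then
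\[
\sum_{|E|=k}C(X_E|W)\le\eta N\,C(X|W).
\]
\end{lemma}

\begin{proof}
Here $p=(k-1)/n$, so $p\binom n{k-1}=N$. Lemma~\ref{lem:opt} and \eqref{eq:resample} give
\[
\sum_{|S|=k-1}I(X_S;Y_i|W)\le\eta Nt_i .
\]
By the chain rule and \eqref{eq:resample},
\[
C(X_E|W)=\sum_{i\in E}I(X_{E\cap[i-1]};X_i|W)=\sum_{i\in E}I(X_{E\cap[i-1]};Y_i|W)\le\sum_{i\in E}I(X_{E\setminus\{i\}};Y_i|W).
\]
Sum over $E$. For fixed $i$ the sets $E\setminus\{i\}$ are distinct, so the total is at most $\eta N\sum_it_i$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:k}]
By Lemma~\ref{lem:ktuples} and Pinsker's inequality, Lemma~\ref{lem:integrate} applies with $A(\eta)=2\eta N$. For this choice,
\[
\int_1^\Lambda\frac{A(\eta)}{(1+\eta)^2}\,d\eta\le2N\log\frac{1+\Lambda}2 .
\]

Take $\Lambda=\infty$ in Lemma~\ref{lem:integrate}. If $NJ_E\le1$, splitting at $1+\eta=2/(NJ_E)$ bounds the contribution of $E$ by $2NJ_E^2\log(e/(NJ_E))$. If $NJ_E>1$, the contribution is at most $2J_E$. In either case it is at most $2NJ_E^2\log(1+e/(NJ_E))$, which proves the first bound.

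We have $\binom nk/N=\frac{n(n-k+1)}{k(k-1)}\le n^2/2$, so $\sum_EJ_E\le n\sqrt{K/2}$. Jensen's inequality then gives $\Delta\le2K\log(1+3n\sqrt K/K)$.

Now let $x=n\log q/K$. If $x\ge1$, taking $1+\Lambda=2x$ gives $\Delta\le2K\log x+\frac32K\le2K\log(3x)$. If $x<1$, then $\Delta\le Kx\le2K\log(1+3x)$. This proves the second bound.
\end{proof}

\subsection{Tightness of Theorem~\ref{thm:k}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:k}]
We use the lifting of \cite{JKR}. Given a pairwise model of weight $K'$, set $g_F:=\binom{n-2}{k-2}^{-1}\sum_{e\subseteq F,\,|e|=2}f_e$ for $|F|=k$. Then $\sum_Fg_F=f$, so the error is unchanged. By Cauchy--Schwarz,
\[
N\sum_F\|g_F\|_\infty^2\le\binom k2\frac{n-1}{n-k+1}K'\le(k-1)^3K' .
\]
Hence $\Delta_k(n,q,K)\ge\Delta_2(n,q,K/(k-1)^3)$. The claim follows from Theorem~\ref{thm:tight}, because $L/K$ is a decreasing function of $K$.
\end{proof}

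\begin{corollary}
Fix $k$, and let $q\ge2$ and $K\ge(k-1)^3$ depend arbitrarily on $n$. Then $\Delta_k(n,q,K)=o(n)$ if and only if
\[
K=o\Big(\frac n{\log(2+\min\{\log q,n\})}\Big).
\]
\end{corollary}

\begin{proof}
Let $\ell=\min\{\log q,\sqrt K\}\ge\log2$. By Theorem~\ref{thm:k}, $\Delta_k=\Theta_k(K\log(1+n\ell/K))$. By passing to subsequences, it suffices to treat three ranges. Both conditions hold if $K\le\sqrt n$, and both fail if $K\ge n$. In between, $\log(1+n\ell/K)$ has the order of $\log(1+n/K)+\log(2+\ell)$, and $\log(2+\ell)$ has the order of $\log(2+\min\{\log q,n\})$. It remains to note that $K\log(1+n/K)=o(n)$ whenever $K=o(n)$.
\end{proof}

\subsection{Aside: correlation rounding at the scale of the total correlation}

Lemma~\ref{lem:ktuples} has a consequence for arbitrary distributions, which we record although it is not needed elsewhere.

\begin{theorem}
For every random vector $X$, every $2\le k\le n$ and every $r>0$, there is a variable $W$ with $I(X;W)\le r$ and
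\[
\E_{E\sim\binom{[n]}k}\,C(X_E|W)\le\frac{k(k-1)}{n(n-k+1)}\cdot\frac{(C(X)+r)^2}r .
\]
\end{theorem}

\begin{proof}
We may assume $C(X)>0$. Take $W$ as in Lemma~\ref{lem:ktuples}, with $\eta=1+C(X)/r$. Comparing $W$ with a constant variable gives $(\eta-1)I(X;W)\le C(X)$, so $I(X;W)\le r$. Also $C(X|W)\le C(X)+I(X;W)\le C(X)+r$. Substitute in Lemma~\ref{lem:ktuples}.
\end{proof}

For the same information budget, the standard theorem on conditioning on coordinates gives $O(k^2\log^2q/r)$ \cite{MR,JKR}. Here $\log q$ is replaced by $(C(X)+r)/n$. This is consistent with the optimality of correlation rounding proved in \cite{JKR}, whose examples have total correlation of order $n$.

\section{Sparse hypergraphs: proof of Theorem~\ref{thm:sparse}}\label{s:sparse}

We now allow interactions of all orders. For $s\ge2$, let $K_s:=\sum_{|E\cap F|=s}J_EJ_F$, where the sum is over ordered pairs and includes $E=F$. We prove the following stronger statement.

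\begin{theorem}\label{thm:overlap}
For every MRF and every $0<p\le1/4$, with an absolute implied constant,
\[
\Delta=O\Big(pn\log q+K_2\log\frac1p+\sum_{s\ge3}sK_sp^{2-s}\Big).
\]
\end{theorem}

Related codegree conditions appear in the hypergraph container theorems \cite{BMS,ST}. The closest work is the entropy approach of Kozma and Samotij \cite{KS} to lower tails, which also draws on Janson's inequality \cite{Jan}. We need a weighted form of that inequality, proved in Appendix~\ref{a:janson}. Let $U_p$ denote a set containing each vertex independently with probability $p$.

\begin{lemma}\label{lem:janson}
Let $S=\sum_\alpha a_\alpha\mathbf 1[A_\alpha\subseteq U_p]$, with $a_\alpha\ge0$ and nonempty sets $A_\alpha$. Put $\sigma^2=\sum_{A_\alpha\cap A_\beta\ne\emptyset}a_\alpha a_\beta p^{|A_\alpha\cup A_\beta|}$, where the sum is over ordered pairs. Then $\E e^{\theta(\E S-S)}\le e^{\theta^2\sigma^2/2}$ for all $\theta\ge0$.
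\end{lemma}

Define $B(p):=\sum_{s\ge2}sK_sp^{1-s}$. The next proof adds up costs along a Markov chain that contracts entropy, a familiar route to transportation inequalities (compare \cite{OV}).

\begin{lemma}\label{lem:sparse}
Let $p\le1/4$, and let $W$ be $(U_p,\frac1{2p})$-optimal. Then $G(W)\le\frac12C(X|W)+24B(p)$.
\end{lemma}

\begin{proof}
Given $W$, draw $V\sim\nu_W$ independently of $X$. Then $G(W)=\sum_iG_i$, where
\[
G_i:=\E[f(X_{\le i},V_{>i})-f(X_{<i},V_{\ge i})].
\]
Fix $i$. For $E\ni i$, regard $f_E$ as a function on $\Sigma^n$ and define
\[
g_E(w,y,x):=\E_{V\sim\nu_w}f_E(x_{<i},y,V_{>i})-J_E\in[-2J_E,0].
\]
This depends on $x$ only through $x_{E\setminus\{i\}}$. Set
\[
g:=\sum_{E\ni i}g_E,\qquad\hat g_U:=\sum_{E\ni i}p^{1-|E|}\,\mathbf 1[E\setminus\{i\}\subseteq U]\,g_E .
\]
By \eqref{eq:resample}, $G_i=\E g(W,Y_i,X)-\E g(W,V_i,X)$. For $U\sim U_p$ we have $\E_U\hat g_U=g$. Lemma~\ref{lem:janson}, applied to $S=-\hat g_U$, shows that for every fixed $(w,y,x)$ and $\theta\ge0$,
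\begin{equation}\label{eq:mgf}
\E_Ue^{\theta(\hat g_U-g)}\le e^{\theta^2\sigma_i^2/2},\qquad
\sigma_i^2:=4\sum_{E,F\ni i,\ |E\cap F|\ge2}J_EJ_F\,p^{1-|E\cap F|}.
\end{equation}

Define a chain starting at $X^0=X$. At step $\ell$, draw a fresh $U\sim U_p$, and draw $X^{\ell+1}$ from $\mu_W$ conditioned to agree with $X^\ell$ on $U$. By induction, given $W$, the vector $X^{\ell+1}$ has law $\mu_W$ and is independent of $U$.

Let $\iota_\ell:=I(X^\ell;Y_i|W)$. The pair $(X^\ell,W)$ has the same law as $(X,W)$, so Lemma~\ref{lem:opt} applies to it. This gives
\begin{equation}\label{eq:halve}
\iota_{\ell+1}\le I(U,X^{\ell+1};Y_i|W)=\E_UI(X^\ell_U;Y_i|W)\le\iota_\ell/2 .
\end{equation}
Hence $\iota_\ell\le2^{-\ell}t_i$. By Pinsker's inequality, $\E g(W,Y_i,X^\ell)\to\E g(W,V_i,X)$ as $\ell\to\infty$.

The function $\hat g_U$ depends on $x$ only through $x_U$, where $X^\ell$ and $X^{\ell+1}$ agree. Therefore
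\[
d_\ell:=\E g(W,Y_i,X^\ell)-\E g(W,Y_i,X^{\ell+1})=\E\,(\hat g_U-g)(W,Y_i,X^{\ell+1}).
\]
Let $Q$ be the law under which $Y_i$, $U$ and $X^{\ell+1}$ keep their conditional marginals given $W$, but are conditionally independent. By \eqref{eq:halve}, the true joint law has divergence at most $\iota_\ell/2$ from $Q$. The variational inequality $\E_\rho\phi\le\KL(\rho\|Q)+\log\E_Qe^\phi$ and \eqref{eq:mgf} give
\[
\theta d_\ell\le\iota_\ell/2+\theta^2\sigma_i^2/2\qquad\text{for all }\theta>0 .
\]
So $d_\ell\le\sigma_i\sqrt{\iota_\ell}$. Summing over $\ell\ge0$,
\[
G_i\le(2+\sqrt2)\,\sigma_i\sqrt{t_i}\le t_i/2+6\sigma_i^2 .
\]
Now sum over $i$, using \eqref{eq:chain} and $\sum_i\sigma_i^2=4B(p)$.
\end{proof}

The law of $U$ now changes with $\eta$, so we use a discrete version of Lemma~\ref{lem:integrate}.

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $p_j=2^jp$ for $0\le j\le m$, where $m$ is chosen so that $1/8<p_m\le1/4$. Let $W_j$ be $(U_{p_j},\frac1{2p_j})$-optimal, and write $I_j=I(X;W_j)$ and $T_j=C(X|W_j)$. Lemmas~\ref{lem:round} and~\ref{lem:sparse} give
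\begin{equation}\label{eq:selfsparse}
\Delta+T_j/2\le I_j+24B(p_j).
\end{equation}

Compare $W_0$ with a constant variable, and $W_j$ with $W_{j-1}$. Using \eqref{eq:shearer} and $\frac1{2p_j}-1\ge\frac1{4p_j}$, we obtain $I_0\le4pn\log q$ and
\[
I_j\le I_{j-1}+4p_jT_{j-1}\le(1+8p_j)I_{j-1}+384\,p_{j-1}B(p_{j-1}).
\]
The last step uses \eqref{eq:selfsparse} and $\Delta\ge0$. Since $\prod_j(1+8p_j)\le e^4$, inequality \eqref{eq:selfsparse} at $j=m$ yields
\[
\Delta\le I_m+192\,p_mB(p_m)\le e^4\Big(4pn\log q+384\sum_{j=0}^mp_jB(p_j)\Big).
\]
Finally, $\sum_jp_jB(p_j)\le2K_2\log_2(1/p)+2\sum_{s\ge3}sK_sp^{2-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We have $D=\sum_s\binom s2K_s$, and $K_s=0$ for $s>k$. Since $k\ge3$, Theorem~\ref{thm:overlap} gives $\Delta=O(pn\log q+Dp^{2-k})$ for all $p\le1/4$. Choose $p=(D/(n\log q))^{1/(k-1)}$. If this exceeds $1/4$, use $\Delta\le n\log q\le4pn\log q$ instead.
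\end{proof}

\section{Conclusion}

Conditioning on an optimal auxiliary variable determines the worst-case mean-field error of MRFs of fixed order in terms of their size, alphabet and Frobenius norm. Three questions remain open.

\begin{enumerate}
\item What is the leading constant of $\Delta_k(n,q,K)$ for $k\ge3$? Our upper and lower bounds differ by a factor of order $k^3$.
\item Can the exponent $1/(k-1)$ in Theorem~\ref{thm:sparse} be improved? We have no matching lower bound.
\item The rounding of \cite{JKR} is local, so it applies to Sherali--Adams pseudo-distributions and yields an algorithm. Our variable $W$ depends on the whole configuration, and we obtain no new algorithm. Is there a convex relaxation to which this rounding applies?
\end{enumerate}

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:design}}\label{a:design}

We build a Hopfield model whose mean-field functional is nearly maximized on an entire sphere. Such rotational symmetry is known from Hopfield models with Gaussian patterns \cite{BEN}. Random patterns fluctuate too much for our purpose, so we use a spherical design. A \emph{$t$-design} is a finite collection of points on $S^{m-1}$ on which every polynomial of degree at most $t$ has the same average as on the sphere.

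\begin{theorem}[\cite{BRV}]
For each $m\ge2$ there is a constant $c_m$ such that, whenever $s\ge c_mt^{m-1}$, the sphere $S^{m-1}$ has a $t$-design with $s$ points.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Implied constants may depend on $m$ and $\beta$. Let $u_1,\dots,u_s$ be a $t$-design with $t=\lfloor(s/c_m)^{1/(m-1)}\rfloor\ge2$. Put $\gamma=\beta m$ and
\[
f(x):=\frac\gamma s\sum_{i<j}\langle u_i,u_j\rangle x_ix_j=\frac\gamma{2s}\Big|\sum_ix_iu_i\Big|^2-\frac\gamma2 .
\]
The design property gives $\sum_{i,j}\langle u_i,u_j\rangle^2=s^2/m$, so the weight is at most $\beta^2m/2$.

For $z\in\R^m$ define
\[
\Psi_s(z):=\frac1s\sum_i\log\cosh\langle z,u_i\rangle-\frac{|z|^2}{2\gamma}.
\]
Define $\Psi$ in the same way, with the average taken over the whole sphere. Gaussian integration gives
\begin{equation}\label{eq:hs}
Z=2^se^{-\gamma/2}\Big(\frac s{2\pi\gamma}\Big)^{m/2}\int_{\R^m}e^{s\Psi_s(z)}\,dz .
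\end{equation}
A product measure with means $y_i$ has energy at most
\[
\frac\gamma{2s}\Big|\sum_iy_iu_i\Big|^2=\max_z\Big[\sum_iy_i\langle z,u_i\rangle-\frac{s|z|^2}{2\gamma}\Big].
\]
Adding the entropy and maximizing over each $y_i$ first, we get
\begin{equation}\label{eq:mfupper}
\F^*\le s\log2+s\max_z\Psi_s(z).
\end{equation}

Both $\Psi_s$ and $\Psi$ vanish at $0$ and are negative for $|z|>2\gamma$. The function $\log\cosh$ is smooth. By Jackson's theorem, it is within $O(t^{-(m-1)})=O(1/s)$ of a polynomial of degree $t$ on $[-2\gamma-1,2\gamma+1]$. The design property therefore gives $|\Psi_s-\Psi|=O(1/s)$ on the ball $|z|\le2\gamma+1$.

The function $\Psi$ is smooth and radial, and $\Psi(z)=(1-1/\beta)|z|^2/(2m)+O(|z|^4)$ near $0$. Since $\beta>1$, it attains its maximum on a sphere of some radius $\rho\in(0,2\gamma]$. On the shell $\big||z|-\rho\big|\le s^{-1/2}$ we have $\Psi\ge\max\Psi-O(1/s)$, and hence $\Psi_s\ge\max\Psi_s-O(1/s)$. This shell has volume $\Omega(s^{-1/2})$. Restricting \eqref{eq:hs} to it and subtracting \eqref{eq:mfupper} gives
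\[
\F-\F^*\ge\frac m2\log s-\frac12\log s-O(1).\qedhere
\]
\end{proof}

\section{Appendix: Proof of Lemma~\ref{lem:janson}}\label{a:janson}

We follow Janson's argument \cite{Jan}. Let $\mathcal A_\alpha$ be the event $A_\alpha\subseteq U_p$. Write $S=S_\alpha+S'_\alpha$, where $S_\alpha$ collects the terms $\beta$ with $A_\beta\cap A_\alpha\ne\emptyset$. Then $S'_\alpha\le S$, and $S'_\alpha$ is independent of $\mathcal A_\alpha$.

Conditioned on $\mathcal A_\alpha$, the law of $U_p$ is still a product measure. Both $e^{-\theta S_\alpha}$ and $e^{-\theta S'_\alpha}$ are decreasing functions of $U_p$, so Harris's inequality gives
\[
\E[e^{-\theta S}\mid\mathcal A_\alpha]\ge\E[e^{-\theta S_\alpha}\mid\mathcal A_\alpha]\;\E e^{-\theta S}\ge\big(1-\theta\,\E[S_\alpha\mid\mathcal A_\alpha]\big)\,\E e^{-\theta S}.
\]
Multiply by $a_\alpha\Pr[\mathcal A_\alpha]$ and sum over $\alpha$. The result is
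\[
-\frac d{d\theta}\log\E e^{-\theta S}\ge\E S-\theta\sigma^2 .
\]
Integrating from $0$ proves the lemma. \qed

\end{document}
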